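# A Short Proof of the Asymptotic Optimality of Model Averaging with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

## 1. Properties of the weight estimator $\hat\omega$ given the missingness pattern

This section concerns Theorem 1 of Xie, Yan and Tang (2021), hereafter XYT, which states that weighted delete-one cross-validation asymptotically attains the smallest loss. Their conditions are quoted here as used in their Supplementary Material, and labels beginning with S refer to that document.

One of those conditions involves the smallest risk, and it matters what the risk averages over. If the missingness indicators are held fixed, we prove the theorem under weaker conditions than theirs (Theorem 1). If the indicators are averaged out, as their notation $E(\cdot\mid X)$ indicates, the statement is false without further conditions. Section 2 gives two conditions under which it holds, and shows that neither can be omitted.

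Write $Y=\mu+\varepsilon\in\mathbb R^n$ with $\mu=E(Y\mid X)$. Let $\delta_i$ indicate that $Y_i$ is observed, and let $\pi_i=\Pr(\delta_i=1)$. All probabilities are conditional on the predictors $X$. The observations are independent and the responses are missing at random, so $\varepsilon_1,\dots,\varepsilon_n,\delta_1,\dots,\delta_n$ are independent. Put $\sigma_i^2=E\varepsilon_i^2$. For estimates $\hat\pi_i\in(0,1]$ computed from $(X,\delta)$, define
$$
w_i=\delta_i/\hat\pi_i,\qquad \hat W=\operatorname{diag}(w_i),\qquad W=\operatorname{diag}(\delta_i/\pi_i).
$$

As in the proof of XYT, the candidate models are fixed $n\times p_s$ matrices $X_s$ of full column rank, $s=1,\dots,S$. Set $p_m=\max_sp_s$ and
$$
P_s=X_s(X_s^\top X_s)^{-1}X_s^\top,\qquad 
\hat P_s=X_s(X_s^\top\hat WX_s)^{-1}X_s^\top\hat W,\qquad 
\tilde P_s=D_s(\hat P_s-I)+I,
$$
where $D_s=\operatorname{diag}[1/\{1-(\hat P_s)_{ii}\}]$. Thus $\hat P_sY$ is the weighted least-squares fit and $\tilde P_sY$ is its delete-one version. For $\omega\in\mathcal W=[0,1]^S$, the loss and the criterion are
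$$
L(\omega)=\Big\|\hat W^{1/2}\Big(\mu-\sum_s\omega_s\hat P_sY\Big)\Big\|^2,\qquad
\mathrm{WCV}(\omega)=\Big\|\hat W^{1/2}\Big(Y-\sum_s\omega_s\tilde P_sY\Big)\Big\|^2 .
$$
Let $\hat\omega$ minimize WCV over $\mathcal W$. We use the Moore–Penrose inverse for a singular Gram matrix, and take $\hat\omega$ arbitrary if some $D_s$ is undefined.

Write $E_\delta$ for expectation given $\delta$. The two risks and their minima are
$$
R_\delta(\omega)=E_\delta L(\omega),\quad \xi_n^\delta=\inf_{\mathcal W}R_\delta,
\qquad\qquad 
R(\omega)=EL(\omega),\quad \xi_n=\inf_{\mathcal W}R .
$$
We use $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The constant $C$ may change from line to line, and never depends on $n$, $\omega$ or $\delta$.

**Assumption 1.** For some $C_0>0$, $\min_i\pi_i\ge C_0$ and $\Pr(\min_i\hat\pi_i\ge C_0)\to1$.

Assumption 1 corresponds to the bound (S3.14) of XYT. It does not require $\hat\pi_i$ to be consistent.

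**Assumption 2.** (i) $\max_iE\varepsilon_i^4\le C$; (ii) $\|\mu\|^2\le Cn$; (iii) $p_m=o(n^{1/2})$; (iv) $h:=\max_{s,i}(P_s)_{ii}\le Cp_m/n$.

Conditions of this kind come from Ando and Li (2014). XYT use (ii) and (iv). In place of (i) and (iii), they use moments of order $4G$ for an integer $G\ge1$, and $p_m^{8/3}d_m=O(n)$, where $d_m$ is the number of nonzero propensity parameters. Their condition on the eigenvalues of the design is not needed.

**Theorem 1.** *If Assumptions 1 and 2 hold and $S^4/\xi_n^\delta\to0$ in probability, then*
$$
\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal W}L(\omega)}\to1\quad\text{in probability}. \tag{1.1}
$$

Theorem 1 asks less of the smallest risk $\xi$ than the condition $S^{4G+2}\|\mu\|^{2G}/\xi^{2G}\to0$ of XYT. Their condition implies $S^2\|\mu\|/\xi\to0$. When $\min_i\hat\pi_i\ge C_0$, the choice $\omega=0$ gives $\xi\le\|\mu\|^2/C_0$, and hence
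$$
S^4/\xi\le C_0^{-1}\big(S^2\|\mu\|/\xi\big)^2 . \tag{1.2}
$$
For fixed $S$, Theorem 1 needs only $\xi_n^\delta\to\infty$.

Like XYT, we follow Li (1987) in comparing the criterion and the loss with the risk. They replace the weighted hat matrices by unweighted ones and then control a series of suprema by the inequality of Whittle (1960) and union bounds. Our proof rests on two observations. Given $\delta$, the weighted fits are exact orthogonal projections after rescaling. Moreover, the random terms are polynomials of degree at most two in $\omega$, so a variance bound at each $\omega$ is already a uniform bound.

The second observation is the finite-dimensional Cauchy–Schwarz argument familiar from linear aggregation (Tsybakov, 2003). The closest work in model averaging is Zhang (2021), who treats the Mallows criterion with complete, homoscedastic data and weights summing to one under $S^2/\xi\to0$; see also Peng (2025). We use the zero diagonal of the delete-one matrix as Andrews (1991) and Hansen and Racine (2012) do.

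## 2. Properties of $\hat\omega$ when the risk averages over the missingness pattern

The quantity $\xi_n$ can be large because of missingness patterns other than the one observed. The next assumption rules this out. Let $\Delta=\max_i|\hat\pi_i-\pi_i|$.

**Assumption 3.** (i) $\|\mu\|_\infty^2=o(\xi_n)$; (ii) $\min_i\hat\pi_i\ge C_0$ always, and $E\Delta^2=O(n^{-1/2})$.

Assumption 3(i) prevents a single observation from carrying the risk. When $S^2\|\mu\|/\xi_n\to0$, it holds if the $\mu_i$ are bounded, or if $\|\mu\|^2\asymp n$ and $\sum_i\mu_i^4=O(n)$.

Assumption 3(ii) is the kind of control needed to take expectations. In proving (S3.8), XYT use their bound on the weights and their rate $(d_m/n)^{1/2}$ inside expectations. Understood in that sense, those bounds give (ii) whenever $d_m=O(n^{1/2})$, which includes the range $d_m=o(n^{1/4})$ of their Theorem S1.2.

**Theorem 2.** *If Assumptions 1–3 hold and $S^2\|\mu\|/\xi_n\to0$, then (1.1) holds.*

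**Theorem 3.** *Even for fixed $S$, Theorem 2 becomes false under either of the following changes:*

*(i) Assumption 3(i) is omitted, although the propensities are known;*

*(ii) the bound on $E\Delta^2$ is replaced by $\Pr(\Delta=0)\to1$.*

Theorem 2 gives the conclusion of XYT under their own definition of the risk. Theorem 3 shows that something must be added to their conditions for that definition, and that no rate in probability for $\hat\pi_i$ is enough by itself.

## 3. Proofs of the theorems

The loss and the criterion depend on $X_s$ only through its column space, so we take $X_s^\top X_s=I$. The $i$th row $x_{si}^\top$ of $X_s$ then satisfies $\|x_{si}\|^2=(P_s)_{ii}\le h=o(n^{-1/2})$. Let $\Gamma_s=X_s^\top\hat WX_s$, and let $\mathcal A$ be the event that $\Gamma_s\succeq(C_0/2)I$ for every $s$.

**Lemma 1.** *If Assumptions 1 and 2 hold and $S\le n$, then $\Pr(\mathcal A^c)=O(n^{-1/2})$.*

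**Proof.** For a unit vector $u$,
$$
u^\top(X_s^\top WX_s-I)u=\sum_i(\delta_i/\pi_i-1)(x_{si}^\top u)^2 .
$$
The summands are independent and centered, with ranges of lengths $\ell_i$ satisfying $\sum_i\ell_i^2\le h/C_0^2$. By the inequality of Hoeffding (1963), such a sum exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_i\ell_i^2)$.

There is a set of at most $9^{p_s}$ unit vectors over which $\|M\|\le2\max_u|u^\top Mu|$ for every symmetric $p_s\times p_s$ matrix $M$ (Vershynin, 2012, Lemmas 5.2 and 5.4). Taking $t=1/4$, we get $X_s^\top WX_s\succeq I/2$ for all $s$, except with probability
$$
2S\,9^{p_m}\exp\{-C_0^2/(8h)\}=O(e^{-\sqrt n}).
$$
Finally, $\hat W\succeq\operatorname{diag}(\delta_i)\succeq C_0W$. ∎

**Lemma 2.** *Let $F(\omega)$ be a polynomial of degree at most two in $\omega\in\mathbb R^S$ with square-integrable random coefficients. There is a random variable $T\ge0$ with $ET\le S+1$ such that, almost surely,*
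$$
|F(\omega)|\le T\{EF(\omega)^2\}^{1/2}\quad\text{for all }\omega .
$$

**Proof.** Take an orthonormal basis $\zeta_1,\dots,\zeta_d$ of the span of the coefficients in $L^2$, so that $d\le(S+1)^2$. Then $F(\omega)=\sum_ja_j(\omega)\zeta_j$, where the $a_j(\omega)$ are nonrandom and $\sum_ja_j(\omega)^2=EF(\omega)^2$. Apply the Cauchy–Schwarz inequality with $T^2=\sum_j\zeta_j^2$, whose mean is $d$. ∎

**Proof of Theorem 1.** With probability tending to one, $\xi_n^\delta\le R_\delta(0)\le Cn$. Hence $S\le n$ for large $n$, and Lemma 1 applies. Fix a pattern $\delta$ for which $\mathcal A$ holds, $\min_i\hat\pi_i\ge C_0$ and $\xi^\delta_n\ge S^4$. The set of such patterns has probability tending to one.

Put $\nu=\hat W^{1/2}\mu$, $e=\hat W^{1/2}\varepsilon$, $y=\nu+e$, and
$$
H_s=\hat W^{1/2}X_s\Gamma_s^{-1}X_s^\top\hat W^{1/2},\qquad J_s=D_s(H_s-I)+I .
$$
Then $H_s$ is an orthogonal projection with
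$$
(H_s)_{ii}=(\hat P_s)_{ii}=w_ix_{si}^\top\Gamma_s^{-1}x_{si}\le Cn^{-1/2},
$$
and $J_s$ has zero diagonal. Write $H=\sum_s\omega_sH_s$ and $J=\sum_s\omega_sJ_s$. Suppressing the argument $\omega$, we have
$$
L=\|\nu-Hy\|^2,\qquad \mathrm{WCV}=\|y-Jy\|^2=\|e\|^2+L^*+2Z, \tag{3.1}
$$
where $L^*=\|\nu-Jy\|^2$ and $Z=e^\top(\nu-Jy)$.

First, $J_s-H_s=(D_s-I)(H_s-I)$ has norm at most $Cn^{-1/2}$ for large $n$. Since $E_\delta\|y\|^2\le Cn$,
$$
E_\delta\sup_{\mathcal W}\big(\sqrt{L^*}-\sqrt L\big)^2\le CS^2n^{-1}E_\delta\|y\|^2\le CS^2 . \tag{3.2}
$$

Next, the $e_i$ are independent and centered, with bounded fourth moments. So for any fixed vector $a$ and matrix $A$,
$$
\operatorname{var}_\delta(a^\top e+e^\top Ae)\le C\Big(\|a\|^2+\sum_iA_{ii}^2+E_\delta\|Ae\|^2\Big). \tag{3.3}
$$
The three terms bound the linear, diagonal and off-diagonal parts, respectively. Indeed, with $\tau_i^2=E_\delta e_i^2$, the off-diagonal part has variance
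$$
\sum_{i<j}(A_{ij}+A_{ji})^2\tau_i^2\tau_j^2\le C\sum_{i,j}A_{ij}^2\tau_j^2=CE_\delta\|Ae\|^2 .
$$

We apply (3.3) twice. Because $J$ has zero diagonal, $Z=(\nu-J\nu)^\top e-e^\top Je$ is centered. Using (3.2) and $R_\delta\ge S^4$,
$$
E_\delta Z^2\le C\big(\|\nu-J\nu\|^2+E_\delta\|Je\|^2\big)=CE_\delta L^*\le CR_\delta . \tag{3.4}
$$
With $b=\nu-H\nu$, we have $L=\|b\|^2-2(Hb)^\top e+e^\top H^2e$ and $R_\delta=\|b\|^2+E_\delta\|He\|^2$. Here $\|H\|\le S$. Also $(H^2)_{ii}$, the squared length of the $i$th column of $H$, is at most $\{\sum_s(H_s)_{ii}^{1/2}\}^2\le CS^2n^{-1/2}$. Therefore
$$
E_\delta(L-R_\delta)^2\le C\big(S^2\|b\|^2+S^4+S^2E_\delta\|He\|^2\big)\le CS^2R_\delta . \tag{3.5}
$$

Both $Z$ and $L-R_\delta$ are polynomials of degree at most two in $\omega$. Lemma 2, applied given $\delta$, combines with (3.2), (3.4) and (3.5) to give
$$
E_\delta\sup_{\mathcal W}\left\{\frac{|L-R_\delta|}{R_\delta}+\frac{|Z|}{R_\delta}+\frac{|\sqrt{L^*}-\sqrt L|}{\sqrt{R_\delta}}\right\}\le\frac{CS^2}{\sqrt{\xi_n^\delta}} .
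$$
The right side tends to zero in probability. By the conditional Markov inequality, so does the supremum. It follows from (3.1) that
$$
\kappa_n:=\sup_{\mathcal W}\left|\frac{\mathrm{WCV}-\|e\|^2}{L}-1\right|\to0\quad\text{in probability}.
$$
Since $\hat\omega$ minimizes $\mathrm{WCV}-\|e\|^2$, we have $(1-\kappa_n)L(\hat\omega)\le(1+\kappa_n)\inf_{\mathcal W}L$. This proves (1.1). ∎

**Proof of Theorem 2.** By (1.2), $S^4/\xi_n\to0$, and $S\le n$ for large $n$ because $\xi_n\le Cn$. In view of Theorem 1, it suffices to show that $\xi_n^\delta/\xi_n$ exceeds a positive constant with probability tending to one.

First, we approximate $R_\delta$ by an explicit sum. Put
$$
P(\omega)=\sum_s\omega_sP_s,\qquad r(\omega)=\mu-P(\omega)\mu,\qquad u_s=\hat P_sY-P_s\mu-P_s\hat W\varepsilon .
$$
Then $\mu-\sum_s\omega_s\hat P_sY=r(\omega)-P(\omega)\hat W\varepsilon-\sum_s\omega_su_s$. Minkowski's inequality gives
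$$
\sup_{\mathcal W}\big|\sqrt{R_\delta}-\sqrt U\big|\le N:=\sum_s\big(E_\delta\|\hat W^{1/2}u_s\|^2\big)^{1/2}, \tag{3.6}
$$
where
$$
U(\omega)=\sum_iw_ir_i(\omega)^2+\sum_{i,j}w_iw_j^2P_{ij}(\omega)^2\sigma_j^2 .
$$

To bound $N$, let $z_s=\mu-P_s\mu$ and form the matrix $B_s=(z_s,X_s)$, for which $\|B_s\|_F^2\le\|\mu\|^2+p_m$. Since $X_s^\top z_s=0$, on $\mathcal A$ we have
$$
u_s=X_s\Gamma_s^{-1}X_s^\top(\hat W-I)\big(z_s-X_sX_s^\top\hat W\varepsilon\big).
$$
The covariance of $X_s^\top\hat W\varepsilon$ given $\delta$ is at most $CI$. Hence $E_\delta\|\hat W^{1/2}u_s\|^2\le C\|X_s^\top(\hat W-I)B_s\|_F^2$ on $\mathcal A$. The diagonal entries of $W-I$ are independent, centered and bounded, and $\|\hat W-W\|\le C\Delta$. Thus
$$
E\|X_s^\top(\hat W-I)B_s\|_F^2\le C(h+E\Delta^2)\|B_s\|_F^2\le Cn^{-1/2}(\|\mu\|^2+p_m).
$$
Off $\mathcal A$, the vector $\hat W^{1/2}\hat P_sY$ is still a projection of $\hat W^{1/2}Y$ of rank at most $p_m$. Bounding the three terms of $u_s$ separately gives $E_\delta\|\hat W^{1/2}u_s\|^2\le C(\|\mu\|^2+p_m)$. By Lemma 1 and Assumption 2,
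$$
EN^2\le CS^2n^{-1/2}(\|\mu\|^2+p_m)\le CS^2(\|\mu\|+1)=o(\xi_n). \tag{3.7}
$$

Next, we bound $U$ from below. Define
$$
V(\omega)=\sum_{i,j}P_{ij}(\omega)^2\sigma_j^2,\qquad V_\delta(\omega)=\sum_{i,j}\delta_i\delta_jP_{ij}(\omega)^2\sigma_j^2 .
$$
Because $\delta_i\le w_i\le1/C_0$,
$$
C_0^2\|Wr\|^2+V_\delta\le U\le C(\|r\|^2+V). \tag{3.8}
$$
By (3.6), $\xi_n\le ER_\delta\le2EU+2EN^2$. So (3.7) and (3.8) yield a constant $c>0$ such that $\|r\|^2+V\ge2c\xi_n$ on $\mathcal W$ for large $n$. Consider $\mathcal K=\{\omega\in\mathcal W:V(\omega)\le c\xi_n\}$, which is compact and convex and contains $0$.

Outside $\mathcal K$, we have $EV_\delta\ge C_0^2V\ge C_0^2c\xi_n$. Changing one $\delta_i$ changes the coefficient of $\omega_s\omega_t$ in $V_\delta$ by at most $C\sum_j|(P_s)_{ij}(P_t)_{ij}|\le Ch$. A function of independent variables that changes by at most $c_i$ with its $i$th argument has variance at most $\sum_ic_i^2$ (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). Each coefficient therefore has variance at most $Cnh^2\le C$, and
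$$
\inf_{\mathcal W\setminus\mathcal K}V_\delta\ge C_0^2c\xi_n-O_p(S^2)=\{C_0^2c-o_p(1)\}\xi_n . \tag{3.9}
$$

On $\mathcal K$, we have $\|r\|^2\ge c\xi_n$. Let $a$ be the unit vector pointing to the point of the convex set $r(\mathcal K)$ nearest the origin. It is nonrandom, and $a^\top r(\omega)\ge\sqrt{c\xi_n}$ throughout $\mathcal K$. For any fixed vector $v$, $E\{a^\top(W-I)v\}^2\le C\|v\|_\infty^2$. Moreover, $\|P_s\mu\|_\infty^2\le h\|\mu\|^2\le C\|\mu\|$. Since $\|Wr\|\ge a^\top Wr$,
$$
\begin{aligned}
\inf_{\mathcal K}\|Wr\|&\ge\sqrt{c\xi_n}-|a^\top(W-I)\mu|-\sum_s|a^\top(W-I)P_s\mu|\\
&=\sqrt{c\xi_n}-O_p\big(\|\mu\|_\infty+S\|\mu\|^{1/2}\big)=\{\sqrt c-o_p(1)\}\sqrt{\xi_n}.
\end{aligned}\tag{3.10}
$$

By (3.8)–(3.10), $\inf_{\mathcal W}U\ge\{C_0^2c-o_p(1)\}\xi_n$. By (3.6) and (3.7), the same bound holds for $\xi_n^\delta$. ∎

**Proof of Theorem 3.** In both examples the errors are standard normal and $\pi_i=1/2$. Each candidate model has one predictor with entries $\pm1$, and we write $\hat\beta_s$ for its fitted coefficient. Assumptions 1 and 2 hold with $C_0=1/4$.

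Break any ties in the definition of $\hat\omega$ by smallest norm. Given $\delta$, multiplying the observed responses by $t>0$ leaves $\hat\omega$ unchanged and multiplies $\hat\beta_1$ by $t$. The set $\{\hat\omega_1\hat\beta_1=1\}$ thus meets each ray at most once, so it has probability zero.

(i) Take $S=1$, $X_1=(1,\dots,1)^\top$, $\hat\pi_i=1/2$ and $\mu=(1+\sqrt n,1,\dots,1)^\top$. This is a linear model with one predictor left out of the candidate. When $\delta_1=\delta_2=1$, every constant fit has loss at least $n$. Hence $\xi_n\ge n/4$ and $\|\mu\|/\xi_n\to0$.

The event $\{\delta_1=0,\ \hat\beta_1>1\}$ has probability tending to $1/4$. On it, $L(\omega)=2(1-\omega_1\hat\beta_1)^2\sum_i\delta_i$. So $\inf_{\mathcal W}L=0<L(\hat\omega)$ almost surely on this event, and (1.1) fails.

(ii) Take $n$ even, $S=2$ and $X_1$ as before. Let $X_2$ have entries $x_i=1$ on the first half of the sample and $x_i=-1$ on the second, and let $\mu=X_1+X_2$. Put $\mathcal B=\{\delta_1=\dots=\delta_k=1\}$ with $k=\lfloor(\log_2n)/4\rfloor$. Set $\hat\pi_i=1/4$ if $\mathcal B$ occurs and $i\le n/2$, and $\hat\pi_i=1/2$ otherwise. Then $\Pr(\Delta\neq0)=\Pr(\mathcal B)\asymp n^{-1/4}$.

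Both fitted coefficients converge in probability to $4/3$ given $\mathcal B$, and to $1$ given $\mathcal B^c$. On the first half of the sample $\mu_i=2$. For every $\omega$, at least one of $\omega_1+\omega_2$ and $4(\omega_1+\omega_2)/3$ differs from $2$ by $2/7$ or more. Hence $\xi_n\ge n\Pr(\mathcal B)/C$, which is of order $n^{3/4}$. Thus $S^2\|\mu\|/\xi_n\to0$, and Assumption 3(i) holds.

Off $\mathcal B$,
$$
\hat\beta_1-1=\frac{\sum_i\delta_i(x_i+\varepsilon_i)}{\sum_i\delta_i},\qquad 
\hat\beta_2-1=\frac{\sum_i\delta_ix_i(1+\varepsilon_i)}{\sum_i\delta_i}.
$$
After multiplication by $\sqrt n$, this pair has a centered, nondegenerate normal limit. So with probability bounded away from zero, both coefficients exceed one and both halves of the sample contain an observed response. On that event, $L$ vanishes exactly at $(1/\hat\beta_1,1/\hat\beta_2)\in\mathcal W$. Again $\inf_{\mathcal W}L=0<L(\hat\omega)$ almost surely there, and (1.1) fails. ∎
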